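# Sharp limits for estimation with the index of agreement

Claude

*Autonomous unpublished manuscript*

**Abstract**: Tyralis and Papacharalampous proposed the norm ratio loss $L_{\mathrm{NR}_2}$ as a tractable replacement for Willmott's index of agreement loss $L_W$. They observed numerically that the two fits merge as the correlation approaches 1. We determine how far this observation can be strengthened on the training sample. Consider linear models with an intercept and multiple correlation $\rho\in(0,1)$. In standard deviations of the observations, the worst-case root mean square distance between the two fits is exactly $(1-\rho)^{3/2}/(\sqrt2\rho)$ for $\rho\ge\sqrt2-1$, and $(1-\rho)\sqrt{2/(1+\rho^2)}$ otherwise. The closed-form $L_{\mathrm{NR}_2}$ fit minimizes $L_W$ up to the factor $1+((1-\rho)/(1+\rho))^2$. We prove a matching lower bound: even with one predictor, no formula in a fixed finite number of sample moments guarantees a smaller factor. The exponent $3/2$ cannot be improved in correctly specified models with Gaussian errors, if the predictor distribution is unrestricted. It extends to nonlinear models whose reach is bounded below, and it fails for arbitrary models.

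**Keywords**: extremum estimation; index of agreement; lower bound; minimax approximation; model calibration

## 1. Introduction

The loss function used to calibrate a model determines its predictions. When one loss is substituted for another, it is therefore useful to know how much the predictions can change. A widely used criterion in environmental modeling is Willmott's [1] index of agreement. It equals $1-L_W$, where

$$L_W(z,y):=\frac{\sum_{i=1}^n(z_i-y_i)^2}{\sum_{i=1}^n(|z_i-\mu(y)|+|y_i-\mu(y)|)^2}.\tag{1.1}$$

Here $z$ holds the predictions, $y$ holds the observations and $\mu$ is the sample mean. Tyralis and Papacharalampous [2] studied $L_W$ as an estimation criterion and introduced the alternative

$$L_{\mathrm{NR}_2}(z,y):=\frac{\sum_{i=1}^n(z_i-y_i)^2}{\Big(\sqrt{\sum_{i=1}^n(z_i-\mu(y))^2}+\sqrt{\sum_{i=1}^n(y_i-\mu(y))^2}\Big)^2}.\tag{1.2}$$

They expressed the $L_{\mathrm{NR}_2}$ regression line through first and second moments, and left a closed form for $L_W$ open. They also reported that the least squares, $L_{\mathrm{NR}_2}$ and $L_W$ estimates converge as the correlation tends to 1. For $L_W$, their evidence is numerical.

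We ask how different the two fits can be, and whether a more elaborate moment formula could come closer to the $L_W$ fit. To our knowledge, neither question has a quantitative answer in the literature. For correlations strictly between 0 and 1, we obtain the following results:

(i) For linear models with an intercept, we determine, up to boundary points, which combinations of correlation, fitted slope and optimal index can occur. This gives the best possible bounds on the bias of the $L_W$ fit and on its distance from the $L_{\mathrm{NR}_2}$ fit.

(ii) Among all rules that use a fixed finite number of sample moments, the formula of [2] has the smallest worst-case relative $L_W$ loss. We also find the smallest worst-case parameter error of such rules.

(iii) For independent errors with any prescribed distribution of finite positive variance, suitable predictor distributions produce a bias of the worst-case order.

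(iv) For arbitrary models with $\min L_{\mathrm{NR}_2}<1/2$, we bound sharply the cost of exchanging the two losses. Under a lower bound on the reach of the model, we find the sharp leading term of the distance between the fits.

Section 2 fixes the setting and reviews related work. Section 3 states the results and Section 4 illustrates them. Sections 5 and 6 contain the discussion and conclusions. Appendix A collects the notation and Appendix B the proofs.

## 2. Theoretical background

### 2.1 Standardization

Both losses are translation and scale invariant [2]. We assume that $y$ is not constant, and we standardize so that $\mu(y)=0$ and $\|y\|=1$, where $\|\cdot\|$ is the root mean square norm of eq. (A.1). Distances and biases are thus measured in standard deviations of the observations. Dropping the argument $y$, we have

$$L_W(z)=\frac{\|z-y\|^2}{\|z\|^2+1+2m(z)},\qquad L_{\mathrm{NR}_2}(z)=\frac{\|z-y\|^2}{(\|z\|+1)^2},\tag{2.1}$$

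where

$$m(z):=\langle|z|,|y|\rangle,\qquad|\langle z,y\rangle|\le m(z)\le\|z\|.\tag{2.2}$$

The Nash-Sutcliffe efficiency [3] is $\mathrm{NSE}(z)=1-\|z-y\|^2$.

### 2.2 Linear models

A linear model with an intercept is a subspace $V\subseteq\mathbb R^n$ containing $\mathbf 1$. Let $\Pi$ be the orthogonal projection onto $V$. The least squares fit is $p:=\Pi y$, and $\rho:=\|p\|$ is the multiple correlation. We assume $0<\rho<1$ throughout. The minimizer of $L_{\mathrm{NR}_2}$ on $V$ is

$$z_{\mathrm{NR}}=p/\rho,\qquad L_{\mathrm{NR}_2}(z_{\mathrm{NR}})=(1-\rho)/2\tag{2.3}$$

(see [2] for one predictor, and Proof B.1).

When there is one predictor $x$, we standardize it too and choose its sign so that $\langle x,y\rangle=\rho$. We write $\mathcal S_\rho$ for the set of all such samples $(x,y)$, of all finite sizes. Since $x$ and $\mathbf 1$ are orthonormal, we identify the prediction $ax+b\mathbf 1$ with the point $(a,b)$ of the Euclidean plane. Then $p=(\rho,0)$ and $z_{\mathrm{NR}}=(1,0)$.

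### 2.3 Related estimators and methods

The fit in eq. (2.3) arises from several criteria. With one predictor it is the reduced major axis [4]. It maximizes the concordance correlation coefficient among linear predictors [5], and it is the Kling-Gupta regression fit whenever the latter is defined [6]. Our results for linear models therefore compare $L_W$ with these estimators as well. Pandit and Schuller [7] studied a related extremal problem, namely the range of the concordance coefficient at a given mean squared error.

The proofs use several known devices. We linearize a ratio as in Dinkelbach [8], and we write a sum of absolute values as a maximum over signs, as in $L_1$ principal component analysis [9]. Lower bounds from inputs that supply identical information are standard in information-based complexity [10], and moment matching is a familiar way to construct such inputs [11]. For nonlinear models we use a theorem of Federer [12], stated in Proof B.9.

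## 3. Sharp bounds for the index of agreement

### 3.1 Estimation of a linear model

#### *3.1.1 The attainable region*

Let $z_W$ be any minimizer of $L_W$ on $V$. Minimizers exist and have norm 1 (Proof B.1). Set

$$d:=1-L_W(z_W),\qquad\alpha:=\langle z_W,z_{\mathrm{NR}}\rangle.\tag{3.1}$$

Thus $d$ is the best index of agreement that the model achieves. With one predictor, $\alpha$ is the $L_W$ slope divided by the $L_{\mathrm{NR}_2}$ slope, and $z_W=(\alpha,\pm\sqrt{1-\alpha^2})$.

**Theorem 1** (Proofs B.2–B.4). *Let $0<\rho<1$.*

*(i) In every linear model with an intercept and multiple correlation $\rho$, we have $0<\alpha\le1$ and*

$$\max\Big\{\frac{2\rho}{1+\rho},\ \frac\rho\alpha\Big\}\le d\le\frac{1-\rho^2}{2(1-\rho\alpha)}.\tag{3.2}$$

*(ii) Conversely, suppose that $0<\alpha<1$ and that $d$ satisfies both inequalities in eq. (3.2) strictly. Then some sample in $\mathcal S_\rho$, with at most five distinct points, has optimal index $d$ and unique minimizer $(\alpha,\sqrt{1-\alpha^2})$.*

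#### *3.1.2 Slope, bias and rate of convergence*

Eliminating $d$ from eq. (3.2) leads to the functions

$$\alpha_*(\rho):=\begin{cases}\dfrac{2\rho}{1+\rho^2},&0<\rho\le\sqrt2-1,\\[2ex]1-\dfrac{(1-\rho)^3}{4\rho^2},&\sqrt2-1\le\rho<1,\end{cases}\qquad\beta_*(\rho):=\sqrt{1-\alpha_*(\rho)^2}.\tag{3.3}$$

**Corollary 1** (Proof B.4). *In every linear model with an intercept and multiple correlation $\rho\in(0,1)$, we have $\alpha\ge\alpha_*(\rho)$ and*

$$\|z_W-z_{\mathrm{NR}}\|\le\sqrt{2-2\alpha_*(\rho)},\qquad|\mu(z_W)|\le\beta_*(\rho),\qquad\mathrm{NSE}(z_W)\ge2\rho\alpha_*(\rho)-1.\tag{3.4}$$

*For every $\rho$, all four bounds are best possible, even among samples with one predictor and a unique minimizer.*

In particular,

$$\sup\|z_W-z_{\mathrm{NR}}\|=\frac{(1-\rho)^{3/2}}{\sqrt2\,\rho}\quad\text{for }\rho\ge\sqrt2-1,\qquad\text{whereas}\qquad\|p-z_{\mathrm{NR}}\|=1-\rho.\tag{3.5}$$

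This proves the convergence reported in [2], uniformly in the sample and in the number of predictors. It also shows that the two agreement fits approach each other faster than they approach least squares.

### 3.2 A lower bound for moment formulas

A *moment rule of order $k$* is any function $\Phi$ that computes a pair $(a,b)$ from $n$ and the moments $\mu(x^iy^j)$ with $i+j\le k$. No continuity or computability is required. The formula of [2] is a rule of order 2. Rules of higher order may add corrections for skewness, kurtosis and so on.

**Theorem 2** (Proofs B.5 and B.6). *Let $0<\rho<1$ and*

$$\gamma_*(\rho):=1+\Big(\frac{1-\rho}{1+\rho}\Big)^2=\frac{2(1+\rho^2)}{(1+\rho)^2}.\tag{3.6}$$

*(i) In every linear model with an intercept and multiple correlation $\rho$, we have $L_W(z_{\mathrm{NR}})\le\gamma_*(\rho)\min_VL_W$.*

*(ii) For every finite $k\ge2$, with $\Phi$ ranging over moment rules of order $k$,*

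$$\min_\Phi\ \sup_{\mathcal S_\rho}\ \frac{L_W(\Phi)}{\min_VL_W}=\gamma_*(\rho).\tag{3.7}$$

*The $L_{\mathrm{NR}_2}$ formula attains this minimum.*

*(iii) For the same class of rules,*

$$\min_\Phi\ \sup_{\mathcal S_\rho}\ \operatorname{dist}(\Phi,\operatorname{argmin}_VL_W)=\beta_*(\rho).\tag{3.8}$$

*The rule $(\alpha_*(\rho),0)$ attains this minimum.*

Neither value depends on $k$. Higher moments therefore give no worst-case improvement.

### 3.3 Correctly specified models

The order $(1-\rho)^{3/2}$ also occurs without misspecification. In this subsection, sample means are replaced by expectations.

Let the error $\underline\varepsilon$ have mean 0 and variance 1, and put $\kappa:=\mathbb E|\underline\varepsilon|$. Let $\underline x$ be independent of $\underline\varepsilon$. It equals $0$ with probability $1-\delta$, and each of $\pm\delta^{-1/2}$ with probability $\delta/2$. Set

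$$\underline y=\rho\,\underline x+\sqrt{1-\rho^2}\,\underline\varepsilon.\tag{3.9}$$

**Theorem 3** (Proof B.7). *Fix $\rho\in(0,1)$ and the distribution of $\underline\varepsilon$. Let $(a_\delta,b_\delta)$ be any population minimizer of $L_W$. As $\delta\to0$,*

$$(a_\delta,|b_\delta|)\to\frac{\big((1+L)\rho,\ L\kappa\sqrt{1-\rho^2}\big)}{1-L},\tag{3.10}$$

*where $L$ is the unique root in $(0,1)$ of $(1+L)^2\rho^2+L^2\kappa^2(1-\rho^2)=(1-L)^2$. The limiting absolute bias, divided by $\beta_*(\rho)$, tends to $\kappa$ as $\rho\to1$. If $\underline\varepsilon$ is symmetric and $\delta$ is small enough, the minimizer is not unique.*

Gaussian errors have $\kappa=\sqrt{2/\pi}$, and errors equal to $\pm1$ have $\kappa=1$. In [2], constant predictions were shown to have two minimizers, one on each side of the mean. Theorem 3 shows that this splitting can persist at every correlation below 1.

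### 3.4 Nonlinear models

A general model is a set $K\subseteq\mathbb R^n$ of prediction vectors, in the units of Section 2.1. A closed set $K$ has *reach at least $r$* if every point at distance less than $r$ from $K$ has a unique nearest point in $K$. Closed convex sets have this property for every $r$.

**Theorem 4** (Proofs B.8 and B.9). *Suppose that $L_W$ and $L_{\mathrm{NR}_2}$ attain their minima on $K$ at $z_W$ and $z_{\mathrm{NR}}$, and that $\ell:=L_{\mathrm{NR}_2}(z_{\mathrm{NR}})\in(0,1/2)$.*

*(i) For every such $K$,*

$$\ell\le L_{\mathrm{NR}_2}(z_W)\le L_W(z_W)\le L_W(z_{\mathrm{NR}})\le\frac\ell{1-\ell}.\tag{3.11}$$

*Hence each fit minimizes the other loss up to the factor $1/(1-\ell)$.*

*(ii) For every rational $\ell\in(0,1/2)$, this factor is best possible in both directions, even for models with two elements. Such models can have $\|z_W-z_{\mathrm{NR}}\|\ge2\sqrt\ell$.*

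*(iii) For every $r>0$ there are $C,\ell_0>0$, depending only on $r$, such that*

$$\|z_W-z_{\mathrm{NR}}\|\le2\ell^{3/2}+C\ell^2\tag{3.12}$$

*whenever $K$ is closed, has reach at least $r$, and $\ell\le\ell_0$. The coefficient 2 cannot be reduced.*

## 4. Applications

### 4.1 An extremal sample

Take 35 copies of $(x,y)=(6,9)$, 45 copies of $(-2,-7)$ and 4 copies of $(-30,0)$. Both means are 0, both variances are 60 and $\rho=1/2$. The least squares line is $z=x/2$ and the $L_{\mathrm{NR}_2}$ line is $z=x$. The loss $L_W$ has exactly two minimizers (Proof B.4),

$$z=x\qquad\text{and}\qquad z=(7x+30)/8,\tag{4.1}$$

both with loss $1/3$. The second has slope $\alpha_*(1/2)=7/8$ and a bias of $\sqrt{15}/8\approx0.48$ standard deviations. It attains every bound in Corollary 1. Table 1 gives the constants at other correlations.

Table 1. Sharp constants for linear models.

| $\rho$ | 0.30 | 0.50 | 0.70 | 0.90 | 0.95 |
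|---|---|---|---|---|---|
| Slope ratio $\alpha_*$ | 0.55046 | 0.87500 | 0.98622 | 0.99969 | 0.99997 |
| Bias $\beta_*$ | 0.835 | 0.484 | 0.165 | 0.025 | 0.008 |
| Loss ratio $\gamma_*$ | 1.2899 | 1.1111 | 1.0311 | 1.0028 | 1.0007 |

### 4.2 Published calibrations

The slopes in Table 3 of [2] determine $(\rho,\alpha)$ for three simulated training sets. The values are $(0.045,0.629)$, $(0.303,0.979)$ and $(0.716,0.9996)$. The corresponding lower bounds $\alpha_*(\rho)$ are $0.090$, $0.555$ and $0.989$.

For the hydrologic model at catchment A273011002, Table 4 of [2] reports $\ell=0.0402055$. The reported losses follow the order required by eq. (3.11):

$$0.0402055\le0.0402058\le0.0417652\le0.0417655\le\ell/(1-\ell)\approx0.0418897.$$

## 5. Discussion

The loss $L_{\mathrm{NR}_2}$ was motivated in [2] by its geometry. Theorem 2 gives a second justification. Even for a modeler who is assessed with Willmott's original index, it supplies the best moment formula in the worst case.

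Corollary 1 also describes the $L_W$ fit itself. With one predictor, its slope has the sign of the least squares slope. It is strictly steeper than that slope, because $\alpha_*(\rho)>\rho$, and it is never steeper than the $L_{\mathrm{NR}_2}$ slope. Whatever it gives up relative to the latter reappears as bias, since $a^2+b^2=1$.

The results have three limitations. First, they concern the sample or population on which the model is fitted, and do not bound the loss on a different test set. Second, Theorem 2 concerns polynomial moments of bounded order. It does not restrict procedures that use other information, such as the ordered data. Third, we have not estimated the reach of any hydrologic model, so we apply only part (i) of Theorem 4 to the catchment results of [2].

## 6. Conclusions

For linear models with an intercept, we found the exact worst-case distance between the $L_W$ and $L_{\mathrm{NR}_2}$ fits at every correlation in $(0,1)$. It changes form at $\sqrt2-1$ and vanishes with exponent $3/2$ as the correlation tends to 1. The same leading term holds for nonlinear models with reach bounded below. As an approximate minimizer of $L_W$, the closed form of [2] cannot be improved in the worst case by any rule based on a fixed finite number of moments.

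## Appendix A Vector notation

For $u,v\in\mathbb R^n$,

$$\langle u,v\rangle:=\frac1n\sum_{i=1}^nu_iv_i,\qquad\|u\|:=\langle u,u\rangle^{1/2},\qquad\mu(u):=\langle u,\mathbf 1\rangle,\tag{A.1}$$

where $\mathbf 1$ is the all-ones vector. Products, powers, absolute values and signs of vectors are element-wise, with $\operatorname{sign}(0):=1$. For coefficient pairs $(a,b)$, the identification in Section 2.2 turns $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ into the ordinary inner product and norm of the plane. Random variables are underlined.

## Appendix B Proofs

**Proof B.1** (Reduction to the unit sphere and an optimality criterion):

(i) *Rays.* Let $\|u\|=1$, $t>0$ and $c=\langle u,y\rangle$. By eq. (2.1),

$$L_W(tu)=1-\frac{2(c+m(u))}{t+1/t+2m(u)},\qquad L_{\mathrm{NR}_2}(tu)=1-\frac{2(c+1)}{t+1/t+2}.\tag{B.1}$$

The numerators are nonnegative, and both losses equal 1 at the origin. Along each ray, each loss is therefore minimized at $t=1$, and only there if the minimum is below 1. For unit $u\in V$ we have $c=\langle u,p\rangle\le\rho$ and

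$$L_W(u)=\frac{1-\langle u,p\rangle}{1+m(u)},\qquad L_{\mathrm{NR}_2}(u)=\frac{1-\langle u,p\rangle}2.\tag{B.2}$$

This gives eq. (2.3). Moreover, $L_W(z_{\mathrm{NR}})<1$. By compactness, $L_W$ attains its minimum on $V$. The minimum lies in $(0,1)$, and all minimizers are unit vectors.

(ii) *Criterion.* Let $Q\subset V$ be a nonempty finite set with $Q=-Q$. For unit $u\in V$, define

$$m_Q(u):=\max_{q\in Q}\langle u,q\rangle\ge0,\qquad f_Q(u):=\frac{1-\langle u,p\rangle}{1+m_Q(u)}.$$

For every $L\in(0,1)$,

$$(1+m_Q(u))(f_Q(u)-L)=1-L-\max_{q\in Q}\langle u,p+Lq\rangle.\tag{B.3}$$

By the Cauchy-Schwarz inequality,

$$\min f_Q=L\iff\max_{q\in Q}\|p+Lq\|=1-L.\tag{B.4}$$

In that case, the minimizers are exactly the vectors $(p+Lq)/(1-L)$ with $q$ attaining the maximum.

(iii) *Application to a sample.* Take

$$Q=\{\Pi(sy):s\in\{-1,1\}^n\}.\tag{B.5}$$

For $u\in V$ we have $m(u)=\max_s\langle u,sy\rangle=\max_s\langle u,\Pi(sy)\rangle$. Hence $L_W=f_Q$ on the unit sphere of $V$. This set $Q$ contains $p$ and lies in the unit ball. ■

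**Proof B.2** (Theorem 1(i)): Put $L=1-d$. By Proof B.1, $dz_W=p+Lq$, where $q$ maximizes $\|p+Lq\|$ over the set in eq. (B.5). The maximum equals $d$. We use three properties of that set.

(i) Since $p\in Q$, we have $(2-d)\rho=\|p+Lp\|\le d$. Thus $d\ge2\rho/(1+\rho)$.

(ii) Since $-q\in Q$, we have $\|p-Lq\|\le\|p+Lq\|$, so $\langle p,q\rangle\ge0$. Thus $d\alpha=\rho+L\langle p,q\rangle/\rho\ge\rho$, and in particular $\alpha>0$.

(iii) Since $\|q\|\le1$, we have $d^2-2d\rho\alpha+\rho^2=\|dz_W-p\|^2\le(1-d)^2$. Thus $2d(1-\rho\alpha)\le1-\rho^2$.

Finally, $\alpha\le1$ because both fits are unit vectors. ■

**Proof B.3** (Samples with five distinct points): Let $p=(\rho,0)$, and let $q=(q_1,q_2)$ satisfy $\|q\|<1$ and $q_2\ne0$. We construct a sample in $\mathcal S_\rho$ with at most five distinct points such that

$$m(u)=\max\{|\langle u,p\rangle|,|\langle u,q\rangle|\}\quad\text{for all }u=(a,b).\tag{B.6}$$

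Replacing $q$ by $-q$ if necessary, assume $q_2>0$. Define

$$x_\pm=\frac{q_1\pm\rho}{q_2},\qquad w_\pm=\begin{pmatrix}x_\pm\\1\end{pmatrix}=\frac{q\pm p}{q_2},\qquad\pi^0_\pm=\frac{q_2^2}{2(1\pm\rho q_1)}.$$

For positive weights $\pi_\pm$, let

$$R=I_2-\pi_+w_+w_+^{\mathrm T}-\pi_-w_-w_-^{\mathrm T},\qquad h_\pm=\frac{q_2}{2\pi_\pm}.$$

(i) *The matrix $R$ is positive definite at $\pi_\pm=\pi_\pm^0$.* In Euclidean $\mathbb R^4$, consider the unit vectors

$$\tilde p=\big(\rho,0,\sqrt{1-\rho^2},0\big),\qquad\tilde q=\big(q_1,q_2,0,\sqrt{1-\|q\|^2}\big).$$

The vectors $\tilde q\pm\tilde p$ are orthogonal, with squared lengths $2(1\pm\rho q_1)$. Their span contains no nonzero vector of the form $(a,b,0,0)$. Bessel's inequality is therefore strict for every $u=(a,b)\ne0$:

$$\sum_\pm\pi^0_\pm\langle u,w_\pm\rangle^2=\sum_\pm\frac{\langle u,q\pm p\rangle^2}{2(1\pm\rho q_1)}<\|u\|^2.$$

(ii) *Rational weights.* The quantity $\pi_+h_+^2+\pi_-h_-^2=(q_2^2/4)(1/\pi_++1/\pi_-)$ equals 1 at $\pi^0_\pm$ and decreases in each weight. Choose rational $\pi_\pm\ge\pi_\pm^0$, and define $\tau\ge0$ by

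$$\pi_+(h_+^2+\tau^2)+\pi_-h_-^2=1.\tag{B.7}$$

Take $\pi_\pm$ so close to $\pi_\pm^0$ that $R$ remains positive definite and $\tau<h_+$.

(iii) *The sample.* Assign the following masses:

| Points $(x,y)$ | Mass of each point |
|---|---|
| $(x_+,\ h_+\pm\tau)$ | $\pi_+/2$ |
| $(x_-,\ -h_-)$ | $\pi_-$ |
| $\big((R_{12}\pm\sqrt{\det R})/R_{22},\ 0\big)$ | $R_{22}/2$ |

Since $R_{22}=1-\pi_+-\pi_->0$, the masses are positive rationals with sum 1. Repeating points gives an ordinary sample with equal weights.

The last two points contribute exactly $R$ to the second moment matrix of $(x,1)$. That matrix is thus $I_2$, so $x$ is standardized. Since $\pi_\pm h_\pm=q_2/2$, we have $\mu(y)=0$ and $\langle x,y\rangle=(q_2/2)(x_+-x_-)=\rho$. Eq. (B.7) gives $\|y\|=1$. Finally,

$$m(u)=\frac{q_2}2\big(|\langle u,w_+\rangle|+|\langle u,w_-\rangle|\big)=\frac{|\langle u,q+p\rangle|+|\langle u,q-p\rangle|}2,$$

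which is eq. (B.6). ■

**Proof B.4** (Theorem 1(ii), Corollary 1 and Section 4.1):

(i) *Attainment.* Let $(\alpha,d)$ be as in Theorem 1(ii). Then $0<d<(1+\rho)/2<1$. Put

$$L=1-d,\qquad u=(\alpha,\sqrt{1-\alpha^2}),\qquad q=(du-p)/L.$$

We have $q_2>0$. Reversing the algebra of Proof B.2, the strict inequalities give $(1+L)\rho<d$, $q_1>0$ and $\|q\|<1$.

For the sample of Proof B.3, $L_W=f_Q$ on the unit circle, with $Q=\{\pm p,\pm q\}$. Here

$$\|p+Lq\|=d,\qquad\|p-Lq\|<d,\qquad\|p\pm Lp\|<d.$$

By eq. (B.4), the minimum loss is $L$ and $u$ is the unique minimizer.

(ii) *Elimination of $d$.* For $0<\alpha\le1$, cross-multiplication gives

$$\frac\rho\alpha\le\frac{1-\rho^2}{2(1-\rho\alpha)}\iff1-\alpha\le\frac{(1-\rho)^2}{1+\rho^2},$$

$$\frac{2\rho}{1+\rho}\le\frac{1-\rho^2}{2(1-\rho\alpha)}\iff1-\alpha\le\frac{(1-\rho)^3}{4\rho^2}.$$

The same equivalences hold with strict inequalities. The first bound on $1-\alpha$ is at most the second exactly when

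$$4\rho^2-(1-\rho)(1+\rho^2)=(1+\rho)(\rho^2+2\rho-1)\le0,$$

that is, when $\rho\le\sqrt2-1$. Hence $\alpha\ge\alpha_*(\rho)$. By step (i), every $\alpha\in(\alpha_*(\rho),1)$ occurs.

(iii) *The bounds in eq. (3.4).* The vectors $z_{\mathrm{NR}}$ and $\mathbf 1$ are orthonormal, because $\langle p,\mathbf 1\rangle=\mu(y)=0$. Therefore

$$\|z_W-z_{\mathrm{NR}}\|^2=2-2\alpha,\qquad\mu(z_W)^2\le1-\alpha^2,\qquad\mathrm{NSE}(z_W)=2\rho\alpha-1.$$

The middle relation is an equality for one predictor. The bounds and their sharpness now follow from step (ii).

(iv) *The sample of Section 4.1.* After standardization, direct substitution gives eq. (B.6) with $p=(1/2,0)$ and $q=(1/4,\sqrt{15}/4)$. For $L=1/3$, both $p+Lq=(7,\sqrt{15})/12$ and $p+Lp=(2/3,0)$ have norm $2/3$. The vectors $p-Lq$ and $p-Lp$ are shorter. Eq. (B.4) yields the two lines in eq. (4.1). ■

**Proof B.5** (Matching moments): Fix $k\ge3$ and finitely many samples in $\mathcal S_\rho$, with empirical distributions $F_1,\dots,F_J$. Write $m_F(a,b)=\int|y|\,|ax+b|\,dF$. We construct samples in $\mathcal S_\rho$, with distributions $G_1,\dots,G_J$, that have a common size and common moments up to order $k$. Each $m_{G_j}$ will be as close as desired to $m_{F_j}$, uniformly on the unit circle.

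For a positive integer $M$, solve

$$\sum_{l=1}^{k-2}c_l\,l^\nu=-M^{-\nu},\qquad\nu=3,\dots,k.\tag{B.8}$$

The coefficient matrix is an invertible Vandermonde matrix with rescaled columns, and it does not depend on $M$. Thus the $c_l$ are rational and $O(M^{-3})$. Let $D_t$ denote the image of a measure under $(x,y)\mapsto(tx,ty)$, and set

$$H_j=F_j+\sum_{l=1}^{k-2}D_{lM}\Big(c_lF_j+|c_l|\sum_{i=1}^JF_i\Big).$$

Each measure in parentheses is nonnegative. So $H_j$ is a finitely supported nonnegative measure with rational masses. For a monomial $g(x,y)$ of degree $\nu$,

$$\int g\,dH_j=\Big(1+\sum_lc_l(lM)^\nu\Big)\int g\,dF_j+\sum_l|c_l|(lM)^\nu\sum_i\int g\,dF_i.$$

For $3\le\nu\le k$, the first term vanishes by eq. (B.8). For $\nu\le2$, it does not depend on $j$, since all the samples belong to $\mathcal S_\rho$. Hence the $H_j$ share all moments up to order $k$.

Their common total mass is a rational number $A=1+O(M^{-3})$, and their first moments vanish. The integrals of $x^2$, $xy$ and $y^2$ are $B$, $B\rho$ and $B$, with $B=1+O(M^{-1})$. Put $t=\sqrt{A/B}$ and $G_j=D_t(H_j/A)$. These distributions are standardized, have correlation $\rho$, and share all moments up to order $k$. A common denominator of their masses serves as the common sample size. Finally,

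$$m_{G_j}(a,b)=\frac tA\int|y|\,|atx+b|\,dH_j=m_{F_j}(a,b)+O(M^{-1})$$

uniformly on the unit circle. Indeed, $H_j-F_j$ has mass $O(M^{-3})$, and the integrand is $O(M^2)$ on its support. ■

**Proof B.6** (Theorem 2): For the lower bounds we may assume $k\ge3$, since a rule of order 2 is also a rule of order 3.

(i) *Upper bound on the loss ratio.* Let $L$ and $q$ be as in Proof B.2, and put $m_0=m(z_{\mathrm{NR}})\ge\rho$. Since $\langle p,q\rangle\le\rho m_0$ and $\|q\|\le1$,

$$(1-L)^2=\|p+Lq\|^2\le\rho^2+2L\rho m_0+L^2.$$

Thus $L\ge(1-\rho^2)/(2(1+\rho m_0))$. By eq. (B.2),

$$\frac{L_W(z_{\mathrm{NR}})}L\le\frac{2(1+\rho m_0)}{(1+\rho)(1+m_0)}\le\gamma_*(\rho),$$

because the middle expression decreases in $m_0$. This proves part (i) and the upper bound in part (ii).

(ii) *Every direction is poor for some $q$.* For a unit vector $q$ in the plane, write $f_q$ for $f_Q$ with $Q=\{\pm p,\pm q\}$. We claim that for every unit vector $u$, some unit vector $q$ satisfies

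$$f_q(u)\ge\frac{1-\rho}{1+\rho},\qquad\min f_q\le\frac{1-\rho^2}{2(1+\rho^2)}.\tag{B.9}$$

Write $u=\pm(\cos\phi,\sin\phi)$ with $|\phi|\le\pi/2$. Choose $q=(\cos\psi,\sin\psi)$ with $\psi\phi\le0$ and $|\psi|=\max\{0,\arccos\rho-|\phi|\}$. Then $q_1\ge\rho$. Also, $|\psi-\phi|$ lies in $[\arccos\rho,\pi/2]$, so $|\langle u,q\rangle|\le\rho$. Together with $|\langle u,p\rangle|\le\rho$, this gives the first inequality.

For the second, take $L=(1-\rho^2)/(2(1+\rho q_1))$. Then $\|p+Lq\|=1-L$, so eq. (B.3) gives $\min f_q\le L$. The claim follows from $q_1\ge\rho$.

(iii) *Lower bound on the loss ratio.* Fix $\eta>0$. Choose finitely many vectors $q^1,\dots,q^J$ in the open unit disc, with nonzero second coordinates, such that every unit vector is within $\eta$ of one of them. Let $F_j$ be the sample of Proof B.3 for $q^j$. Apply Proof B.5 to obtain $G_j$ with $|m_{G_j}-m_{F_j}|\le\eta$ on the unit circle.

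A moment rule $\Phi$ returns the same output on all the $G_j$. Write this output as $tu$, with $t\ge0$ and $\|u\|=1$. Choose $q$ as in step (ii), and then $j$ with $\|q^j-q\|\le\eta$. On the unit circle, $m_{G_j}$ is within $2\eta$ of $m_{\{\pm p,\pm q\}}$. So the loss $L_W$ of the sample $G_j$ is within $4\eta$ of $f_q$ there. Since $L_W(tu)\ge L_W(u)$, eq. (B.9) gives, for small $\eta$,

$$\frac{L_W(\Phi)}{\min_VL_W}\ge\frac{(1-\rho)/(1+\rho)-4\eta}{(1-\rho^2)/(2(1+\rho^2))+4\eta}\quad\text{on }G_j.$$

Letting $\eta\to0$ proves part (ii).

(iv) *Parameter error.* Every minimizer $(a,b)$ is a unit vector with $a\ge\alpha_*$. Therefore

$$\|(a,b)-(\alpha_*,0)\|^2=1-2a\alpha_*+\alpha_*^2\le\beta_*^2.$$

For the lower bound, fix $\alpha\in(\alpha_*,1)$ and put $\beta=\sqrt{1-\alpha^2}$. Let $F_1$ be a sample with unique minimizer $(\alpha,\beta)$. Its reflection $F_2=D_{-1}F_1$ belongs to $\mathcal S_\rho$ and has unique minimizer $(\alpha,-\beta)$.

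Apply Proof B.5 to this pair. As $M\to\infty$, the losses converge uniformly on the unit circle. By compactness, all minimizers for $G_1$ tend to $(\alpha,\beta)$, and all minimizers for $G_2$ tend to $(\alpha,-\beta)$. A moment rule has the same output on both samples, so its error on one of them is at least $\beta-o(1)$. Letting $M\to\infty$ and then $\alpha\downarrow\alpha_*$ proves part (iii). ■

**Proof B.7** (Theorem 3): Eqs. (B.1) and (B.2) also hold for expectations, so it suffices to work on the unit circle. Put $\sigma=\sqrt{1-\rho^2}$, and let $\underline s$ be a uniform random sign independent of $\underline\varepsilon$. Conditioning on whether $\underline x=0$ gives

$$m(a,b)=(1-\delta)\kappa\sigma|b|+\mathbb E\big[|\rho\underline s+\sqrt\delta\,\sigma\underline\varepsilon|\,|a\underline s+\sqrt\delta\,b|\big].$$

As $\delta\to0$, this converges uniformly on the circle to $\rho|a|+\kappa\sigma|b|$. The limit is $m_Q$ for the four-point set $Q=\{(\pm\rho,\pm\kappa\sigma)\}$.

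The maximum in eq. (B.4) is attained exactly at $q=(\rho,\pm\kappa\sigma)$, which gives the stated equation for $L$. Its left side increases from $\rho^2$ and its right side decreases from 1 to 0, so there is exactly one root in $(0,1)$. The minimizers of $f_Q$ are $((1+L)\rho,\pm L\kappa\sigma)/(1-L)$. Uniform convergence and compactness give eq. (3.10).

Since $\|q\|\le1$, we have $(1+L)\rho\le1-L\le\rho+L$. Hence $(1-\rho)/2\le L\le(1-\rho)/(1+\rho)$. As $\rho\to1$,

$$\frac{L\kappa\sigma}{1-L}\sim\frac{\kappa(1-\rho)^{3/2}}{\sqrt2}\sim\kappa\beta_*(\rho).$$

If $\underline\varepsilon$ is symmetric, the loss is even in $b$. Since $\kappa>0$, we have $b_\delta\ne0$ for small $\delta$, so $(a_\delta,-b_\delta)$ is a second minimizer. ■

**Proof B.8** (Theorem 4(i) and (ii)): For $z\ne y$, eqs. (2.1) and (2.2) give

$$0\le\frac1{L_{\mathrm{NR}_2}(z)}-\frac1{L_W(z)}=\frac{2\|z\|-2m(z)}{\|z-y\|^2}\le\frac{\|z\|^2+1-2\langle z,y\rangle}{\|z-y\|^2}=1.$$

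Together with the optimality of $z_W$ and $z_{\mathrm{NR}}$, this proves eq. (3.11).

For part (ii), put $g=1-2\ell$ and choose a rational $\lambda\in(\ell,\ell/(1-\ell))$. For a suitable $n$, let $y$ take the values $\pm1/g$ equally often on a fraction $g^2$ of the indices, and let it vanish elsewhere. Then $y$ is standardized.

The unit vector $w=\operatorname{sign}(y)$ has $\langle w,y\rangle=m(w)=g$. Thus $L_{\mathrm{NR}_2}(w)=\ell$ and $L_W(w)=\ell/(1-\ell)$. Obtain $z$ from $y$ by reversing the signs of a fraction $\lambda$ of its nonzero entries. Then $\|z\|=m(z)=1$ and $\langle z,y\rangle=1-2\lambda$, so both losses of $z$ equal $\lambda$.

On $K=\{z,w\}$ we have $z_W=z$ and $z_{\mathrm{NR}}=w$. Letting $\lambda$ approach either end of its interval shows that the factor $1/(1-\ell)$ is sharp in each direction. Finally, $\|z-w\|^2=2-2g(1-2\lambda)\ge4\ell$. ■

**Proof B.9** (Theorem 4(iii)): We use the following result ([12], Theorem 4.8(8)). If a closed subset of a Euclidean space has reach at least $r$, and $0<h<r$, then its nearest point map is Lipschitz with constant $r/(r-h)$ on the points within distance $h$ of the set.

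Write $z=z_W$, $w=z_{\mathrm{NR}}$, $\Delta=\|z-w\|$ and $L=L_W(z)$. By eq. (3.11), $\ell\le L\le\ell/(1-\ell)<1$. Both fits are nonzero, because their losses are below 1. Define the unit vectors

$$s=\operatorname{sign}(z)|y|,\qquad\hat z=z/\|z\|,\qquad\hat w=w/\|w\|.$$

All $O(\cdot)$ terms below refer to $\ell\to0$ and have absolute constants.

(i) *Both fits are projections.* For $v\in K$,

$$\|v-y\|^2\ge L\,\big\||v|+|y|\big\|^2\ge L\|v+s\|^2,$$

with equality at $v=z$. Thus $z$ minimizes $\|v-y\|^2-L\|v+s\|^2$ on $K$. In the same way, $w$ minimizes $\|v-y\|^2-\ell\|v+\hat w\|^2$. Completing the squares shows that $z$ and $w$ are nearest points of $K$ to

$$c_W=y+\Lambda(y+s)\qquad\text{and}\qquad c_{\mathrm{NR}}=y+\Lambda_0(y+\hat w),$$

respectively, where $\Lambda=L/(1-L)$ and $\Lambda_0=\ell/(1-\ell)$. Both coefficients equal $\ell+O(\ell^2)$.

(ii) *The two centers are close to $K$.* We have $\|z-y\|\le\sqrt L(1+\|z\|)\le\sqrt L(2+\|z-y\|)$. Hence $\|z-y\|=O(\sqrt\ell)$ and $\|z\|=1+O(\sqrt\ell)$. Both centers are within $O(\ell)$ of $y$, so they are within $h=O(\sqrt\ell)$ of $K$.

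(iii) *The two centers are close to each other.* By the definition of $s$ and eq. (B.1),

$$\|s-\hat z\|\le\|y-\hat z\|=2\sqrt{L_{\mathrm{NR}_2}(\hat z)}\le2\sqrt{L_{\mathrm{NR}_2}(z)}\le2\sqrt L.$$

The triangle inequality gives $\|\hat z-\hat w\|\le2\Delta/\|z\|$. Since $c_W-c_{\mathrm{NR}}=\Lambda(s-\hat w)+(\Lambda-\Lambda_0)(y+\hat w)$, it follows that

$$\|c_W-c_{\mathrm{NR}}\|\le2\ell^{3/2}+O(\ell^2)+O(\ell)\Delta.$$

(iv) *Conclusion.* When $\ell$ is small enough in terms of $r$, Federer's result gives $(1-h/r)\Delta\le\|c_W-c_{\mathrm{NR}}\|$. Moving the term $O(\ell)\Delta$ to the left proves eq. (3.12).

Linear models have reach at least $r$ for every $r$, and they satisfy $\ell=(1-\rho)/2$. For small $\ell$, eq. (3.5) shows that their worst-case distance is $2\ell^{3/2}/(1-2\ell)$. The coefficient 2 is therefore best possible. ■
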